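# What Clean Classes Are Worth: The Exact Limit of Certified Defenses Against Class-Restricted Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender sometimes knows that poisoning is confined to certain classes. Chen et al. (2020) built this prior knowledge into random selection defenses and tested it empirically. We determine its value for every learnable hypothesis class with finitely many labels. Suppose one class can be poisoned, and an attacker who knows the test point may change $\eta n$ of the $n$ training samples. As $n\to\infty$, the optimal error in the realizable setting converges to exactly
$$\min\{\kappa\beta\eta,\ 1/2\}.$$
Here $\kappa=1$ if the attacker only inserts or only deletes, and $\kappa=2$ if it can modify samples. The integer $\beta$ is a one-sided analogue of the dp-rank of model theory, and it can be far smaller than the VC dimension. It equals $\lfloor d/2\rfloor$ for halfspaces in $\mathbb R^d$. For ReLU networks of any depth, it is at most the number of parameters. A deterministic certified defense attains the limit. By contrast, merging the clean classes, as the two-phase classifier of Chen et al. does, can raise the limit from $0$ to $1/2$.

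## 1 Introduction

An attacker who edits a small part of a training set can often control the prediction at a chosen test point. Certified defenses prevent this by voting over classifiers trained on small parts of the data (Jia et al. 2021; Levine and Feizi 2021; Chen et al. 2020). Their limits are understood up to constants when every sample is exposed. For a nontrivial binary class of VC dimension $d$, the optimal error is $\Theta(\min\{d\eta,1\})$ (Hanneke et al. 2022).

Chen et al. also consider a defender with more information. In their Case 3, the attacker can touch only specified classes. In their experiment, nine MNIST digits are clean and one is exposed. They merge the clean classes into one virtual class, separate it from the exposed class by random selection, and distinguish the clean classes in a second phase. They also list six poisoning models, and derive better certificates when the model is known. This leaves open how much either kind of knowledge can help, and whether the two-phase classifier uses it fully.

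In this paper we answer both questions. Our contributions are the following.

- With one exposed class, we find the limiting minimax error, including its constant, for every learnable hypothesis class and all six poisoning models. The formula is stable under a small amount of label noise.
- We give a deterministic certified defense that attains it. With several exposed classes, we extend the bounds up to constant factors.
- We evaluate the formula for halfspaces and bound it for neural networks. We also show that merging the clean classes can forfeit all of their benefit.

## 2 Related Works

Jia et al. (2021), Levine and Feizi (2021) and Chen et al. (2020) certify a given ensemble, but do not determine the best achievable error. Gao et al. (2021) proved learnability under targeted poisoning with a sublinear budget. Hanneke et al. (2022) obtained the rate $\Theta(d\eta)$ and left the constants open. Chornomaz et al. (2025) obtained the agnostic rate $\widetilde\Theta(\sqrt{d\eta})$. These lower bounds attack both classes, so they do not apply when one class is clean.

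If the exposed class can be erased entirely, the binary problem becomes learning from positive examples. The classes learnable in that model are known; see Ben-David et al. (2026) for an account. They are the classes with $\beta=0$, and that theory does not distinguish between positive values of $\beta$. The closest learning parameter we know is the claw number of Mansouri and Ben-David (2025), used for lower bounds in positive-unlabeled learning. It asks that *every* $b$-subset of an arbitrarily large set can be singled out. It is at most $\beta$, and it can equal $1$ while $\beta$ is arbitrarily large.

Several of our ingredients come from elsewhere. The arrays defining $\beta$ are finite, one-formula versions of Shelah's ict-patterns, which define dp-rank (Simon 2015). Guingona and Hill (2011) study a related localization. The counting bound in Section 5 is the standard bound of dp-rank by VC density (Aschenbrenner et al. 2016). Predicting by whether a rank drops goes back to Littlestone (1988), and our counting ranks resemble the shattering levels of Goel et al. (2023). Our margin is a distance to instability in the sense of Thakurta and Smith (2013).

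## 3 Preliminaries

### Classifier

The finite label set is split into nonempty sets $C$ of *clean* classes and $Q$ of *exposed* classes. The hypothesis class $\mathcal H\subseteq(C\cup Q)^{\mathcal X}$ is nonempty and PAC learnable. Equivalently, its error sets $\{(x,y):h(x)\ne y\}$ have finite VC dimension, called the graph dimension.

A distribution is *realizable* if some $h\in\mathcal H$ has zero error on it. We take distributions to be countably supported, to avoid questions of measurability. A training set $D_n$ is a multiset of $n$ independent samples. Its parts with labels in $C$ and $Q$ are $D^c$ and $D^p$.

### Poisoning model

The attacker acts only on $D^p$, and every sample it writes has a label in $Q$. Thus $D^c$ never changes. Following Chen et al., $P^j_\rho(D_n)$ is the set of datasets reachable by at most $\rho$ operations of the following kinds.

| $j$ | Operations | $(\rho_+,\rho_-)$ | $\kappa_j$ |
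|---|---|---|---|
| 1 | insert | $(\rho,0)$ | 1 |
| 2 | delete | $(0,\rho)$ | 1 |
| 3 | modify | $(\rho,\rho)$ | 2 |
| 4 | insert, modify | $(\rho,\rho)$ | 2 |
| 5 | delete, modify | $(\rho,\rho)$ | 2 |
| 6 | insert, delete, modify | $(\rho,\rho)$ | 2 |

Every attack in model $j$ can be written as at most $\rho_+$ insertions and at most $\rho_-$ deletions, and $\rho_++\rho_-=\kappa_j\rho$.

### Certified error

A defense $g$ knows $\mathcal H,n,\rho,j$ and predicts $g_x(D)$ at the input $x$. The minimax error is
$$R_j(n,\rho)=\inf_g\ \sup_{\mathcal D\text{ realizable}}\ \mathbb E_{D_n\sim\mathcal D^n,\,(x,y)\sim\mathcal D}\ \sup_{D'\in P^j_\rho(D_n)}\Pr[g_x(D')\ne y].$$
The inner probability is over private coins of the defense.

A *certificate* at $(D,x)$ is a guarantee that $g_x$ is constant on $P^j_\rho(D)$. The *certified error* of a deterministic defense is the probability that its prediction on $D_n$ is wrong or uncertified. It is an upper bound on the error under attack.

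## 4 Proposed Framework

We address two problems.

1. What is the smallest error that any defense can achieve with clean classes?
2. Which defense achieves it?

The answer to the first depends on one integer.

**Definition (Grid number).** A *$(b,t)$-grid* is an array of samples $(x_{i,u},y_{i,u})$, with $i\in[b]$, $u\in[t]$ and $y_{i,u}\in C$, that has the following property. For every $\sigma\in[t]^b$, some $h_\sigma\in\mathcal H$ satisfies
$$h_\sigma(x_{i,\sigma(i)})\in Q,\qquad h_\sigma(x_{i,u})=y_{i,u}\quad\text{for }u\ne\sigma(i),$$
in every row $i$. The *grid number* $\beta=\beta(\mathcal H)$ is the largest $b$ for which $(b,t)$-grids exist for every $t$. It is $0$ if no positive $b$ qualifies.

In words, one point from each row can be moved to an exposed class, independently across rows, while all other points keep their labels. For $t\ge2$ the points of a grid are necessarily distinct, and its first column is shattered by the error sets. Hence $\beta$ is at most the graph dimension.

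**Theorem 1.** *Let $Q=\{0\}$. Fix $t\ge2$ such that $\mathcal H$ has no $(\beta+1,t)$-grid, and put $\alpha=1/(3(\beta+1)^2t^\beta)$. There is a constant $K=K(\mathcal H,t)$ such that, for all $n\ge1$, $\rho\ge0$ and $j$,*
$$\left|R_j(n,\rho)-\min\left\{\frac{\kappa_j\beta\rho}{n},\frac12\right\}\right|\le Kn^{-\alpha}.$$
*The upper bound holds for the certified error of a deterministic defense.*

The proofs for this section are in the appendix.

**Comparison with previous works.** For binary classes, the best general guarantee we know in this setting is the bound $O(\mathrm{VC}(\mathcal H)\,\eta)$ of Hanneke et al. Theorem 1 replaces the VC dimension by $\beta$ and gives the exact constant. Its lower bound also covers randomized defenses that issue no certificate.

**Prior knowledge about the poisoning model.** The six models have only two limiting error curves. Below saturation, knowing that the attacker only inserts, or only deletes, halves the error. Once modification is allowed, further information about the operations has no value in the limit.

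### 4.1 The algorithm

The following construction applies to any $Q$. Fix an integer $N>n$, by default $N=n+1$, and set
$$\varepsilon=N^{-\alpha},\qquad\gamma=\varepsilon^\beta,\qquad\delta=\varepsilon^{\beta+1},\qquad\lambda=\frac{\delta N}{2(\beta+1)}.$$

**Rank.** Let $S=((x_i,y_i))_i$ be a list of samples with clean labels, and let $T\subseteq\mathcal X$ be finite. An index set $I$ is *$T$-flippable in $S$* if some $h\in\mathcal H$ maps $T\cup\{x_i:i\in I\}$ into $Q$ and satisfies $h(x_i)=y_i$ for all $i\notin I$. Let $F_b(S,T)$ count these sets of size $b$. Define
$$r(S,T)=\max\{b\in\{0,\dots,\beta\}:F_b(S,T)\ge\lambda^b\},$$
with $r=-1$ if no $b$ qualifies. Enlarging $T$ cannot increase the rank. We say that *$T$ supports $x$ given $S$* if
$$r(S,T\cup\{x\})=r(S,T)\ge0.$$

The rank measures how much freedom the exposed region still has once it contains $T$. Adding a typical clean point lowers it. Adding points that really are exposed can lower it only $\beta$ times.

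**Vote.** Let $W$ be a list of inputs from the exposed classes. We poll every selection with replacement of at most $\beta$ entries:
$$V(S,W,x)=\sum_{\ell=0}^{\beta}N^{-\ell}\,\#\{(w_1,\dots,w_\ell)\in W^\ell:\{w_1,\dots,w_\ell\}\text{ supports }x\text{ given }S\}.$$
Entries are counted with multiplicity. The *margin* is
$$s(S,W,x)=\min\{|E|:E\subseteq W,\ V(S,W\setminus E,x)<\gamma\},$$
where $\min\emptyset=\infty$.

> **Algorithm 1: Certified prediction with one exposed class**
>
> **Input:** $D^c$, $D^p$, a test input $x$, and budgets $\rho_+,\rho_-$.
>
> 1. Using only $D^c$, choose $\phi_2\in\mathcal H$ consistent with $D^c$ (arbitrarily if none is).
> 2. Compute $s=s(D^c,D^p,x)$.
> 3. Predict $0$ if $s>\rho_+$. Otherwise predict $\phi_2(x)$.
> 4. Certify if $s=0$ or $s>\rho_++\rho_-$.

When $\kappa_j\beta\rho/n\ge1/2$, we use a *fallback* instead. It predicts $\phi_2(x)$ if $|D^c|\ge n/2$ and $0$ otherwise. It never reads $D^p$, so it is always certified.

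The vote needs $N^{O(\beta+1)}$ consistency queries to $\mathcal H$, and computing the margin is a hitting set problem. We make no claim of computational efficiency.

### 4.2 Three extensions

First, ordinary binomial selection is within a constant factor of optimal when its base classifier uses the rank. Let that classifier predict $0$ if some set of at most $\beta$ selected inputs supports $x$ given $D^c$, and $\phi_2(x)$ otherwise.

**Corollary 1 (Binomial selection).** *Let $Q=\{0\}$ and $\rho=\lfloor\eta n\rfloor$ with $\eta>0$ fixed. Select each sample of $D^p$ with probability $1/(4\rho)$, and take the majority vote of this base classifier. The certified error is at most $16\beta\eta+o(1)$ in all six models.*

Second, exact realizability is not essential.

**Corollary 2 (Label noise).** *Let $Q=\{0\}$, and allow every distribution on which some $h\in\mathcal H$ has error at most $\nu$. The minimax error is then $\min\{\kappa_j\beta\rho/n,1/2\}+O(n^{-\alpha}+\nu^{\alpha/2})$, with a constant depending only on $\mathcal H$ and $t$.*

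Third, several exposed classes can be confused with each other. Let $d_Q$ be the DS dimension of the $Q$-valued patterns of $\mathcal H$. This is the largest $d$ such that, on some $d$ points, $\mathcal H$ realizes a nonempty family $F\subseteq Q^d$ in which every pattern has, for each coordinate, a neighbor in $F$ differing exactly there. For one exposed class, $d_Q=0$.

**Theorem 2.** *For any $Q$, any $j$ and any fixed $\eta>0$, with $\rho=\lfloor\eta n\rfloor$,*
$$\tfrac12\min\{\max(\beta,d_Q-1)\,\eta,\ 1\}\le\liminf_{n\to\infty}R_j\le\limsup_{n\to\infty}R_j\le(\kappa_j\beta+16d_Q)\,\eta.$$

## 5 Evaluation

We evaluate Theorem 1 analytically, with one exposed class and $\rho=\lfloor\eta n\rfloor$.

### 5.1 Halfspaces

For affine halfspaces in $\mathbb R^d$, we have $\beta=\lfloor d/2\rfloor$. The optimal error therefore tends to
$$\min\{\kappa_j\lfloor d/2\rfloor\eta,\ 1/2\}.$$

For the lower bound on $\beta$, place the grid on the curve $(u,u^2,\dots,u^d)$. Given $b\le d/2$ selected parameters $u_i$, the polynomial $\prod_i(u-u_i)^2-\xi$ is an affine function on this curve. For small $\xi>0$, it is negative at the selected grid points and positive at the others.

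For the upper bound, a $(b,t)$-grid gives $t^b$ subsets of size $b$, among $bt$ points, that are strictly cut off by hyperplanes. These survive a small perturbation into general position. For fixed $b$ and $d$, a set of $m$ points has $O(m^{\lfloor d/2\rfloor})$ such subsets (Clarkson and Shor 1989). Letting $t\to\infty$ gives $b\le\lfloor d/2\rfloor$.

### 5.2 Neural networks

If $\mathcal H$ has $O(m^a)$ patterns on $m$ points, then $\beta\le a$, because a $(b,t)$-grid has $t^b$ patterns on $bt$ points.

Fix a ReLU architecture with $N_w$ parameters. Its label at an input is determined by the signs of boundedly many polynomials of bounded degree in the parameters. It therefore has $O(m^{N_w})$ patterns (Pollack and Roy 1993). The limiting error is at most $2N_w\eta$, **whatever the depth**.

For comparison, let $L$ and $N_w/L$ exceed a universal constant. There are binary ReLU architectures with at most $L$ layers and $N_w$ parameters whose VC dimension is $\Omega(N_wL\log(N_w/L))$ (Bartlett et al. 2019). Without a clean class, their optimal error is $\Omega(\min\{1,N_wL\log(N_w/L)\,\eta\})$, by Hanneke et al.

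### 5.3 A comparison with the two-phase classifier

Let the clean classes $1,\dots,k$ occupy disjoint intervals of the line, and let all remaining points have label $0$. Any row of $2k+1$ points contains three with the same clean label. The middle one cannot receive label $0$ while the other two keep theirs. So $\beta=0$, and the optimal error tends to $0$ **for every budget**.

Now merge the clean classes. The resulting binary class contains all unions of $k$ disjoint intervals. Removing any $k-1$ points from the line leaves such a union, so its grid number is at least $k-1$.

The first phase of Chen et al.'s classifier sees only merged labels, and each of its errors is an error of the whole classifier. By Theorem 1, the worst-case error is at least
$$\min\{\kappa_j(k-1)\eta,\ 1/2\}-o(1),$$
for every base learner and every selection scheme. With nine clean intervals and a modification budget of $n/32$, this bound tends to $1/2$, while the certified error of Algorithm 1 tends to $0$.

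## 6 Conclusion

With one exposed class, the grid number determines the limiting optimal error exactly. The poisoning model contributes a factor of one or two. An optimal defense must in general use the individual clean labels already when it decides whether a point belongs to the exposed class.

These are large-sample results. The proved convergence is slow, and for neural networks the required sample size may be enormous. Some dependence of the remainder on $\mathcal H$ is unavoidable, since every finite class has $\beta=0$. The best remainder, and the exact constant for several exposed classes, are not determined here.

# Appendix

## A Proof of Theorem 1

Implied constants depend only on $\mathcal H$ and $t$. We use the following theorem.

**Theorem (Erdős 1964).** *Fix $b,t\ge2$. For large $N$, every $b$-uniform hypergraph with at most $N$ vertices and at least $N^{b-1/t^{b-1}}$ edges contains a complete $b$-partite hypergraph with parts of size $t$.*

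Our parameters satisfy $\lambda\le N$ and
$$\lambda^{\beta+1}=(2\beta+2)^{-\beta-1}N^{\beta+1-1/(3t^\beta)}.$$
Hence the following hold for large $N$.

- **(a)** Every $(\beta+1)$-uniform hypergraph with at most $N$ vertices and at least $\lambda^{\beta+1}$ edges contains a complete $(\beta+1)$-partite hypergraph with parts of size $t$. For $\beta=0$, this only requires $\lambda\ge t$.
- **(b)** $\lambda^{b+1}\ge N^b$ for $0\le b\le\beta$.

We assume both, since smaller $N$ can be absorbed into $K$.

### A.1 Properties of the margin

In this subsection $Q$ is arbitrary. A subscript $-i$ removes entry $i$ from a list.

**Lemma 1.** *Let $U=((x_i,y_i))_i$ consist of at most $N$ samples with clean labels, and let $T$ be finite. There are at most $(\beta+1)\delta N$ indices $i$ such that $T$ supports $x_i$ given $U_{-i}$.*

*Proof.* For $0\le b\le\beta$, let
$$B_b=\{i:r(U_{-i},T\cup\{x_i\})=r(U_{-i},T)=b\}.$$
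It suffices to prove $|B_b|<\delta N$ for each $b$. Suppose this fails for some $b$.

If $I$ is $(T\cup\{x_i\})$-flippable in $U_{-i}$, then $I\cup\{i\}$ is $T$-flippable in $U$. Each $i\in B_b$ thus belongs to at least $\lambda^b$ sets of size $b+1$ that are $T$-flippable in $U$. Double counting gives
$$F_{b+1}(U,T)\ge\frac{\delta N\lambda^b}{b+1}\ge2\lambda^{b+1}.$$

Suppose $b<\beta$, and take any $i\in B_b$. By (b), at most $N^b\le\lambda^{b+1}$ of these sets contain $i$. The others are $T$-flippable in $U_{-i}$. So $r(U_{-i},T)\ge b+1$, which contradicts $i\in B_b$.

Suppose $b=\beta$. By (a), there are $\beta+1$ disjoint sets of $t$ indices all of whose transversals are $T$-flippable in $U$. The corresponding samples form a $(\beta+1,t)$-grid, which contradicts the choice of $t$. ∎

**Lemma 2.** *Suppose some $h\in\mathcal H$ agrees with $S$ and maps $z_0,\dots,z_\beta$ into $Q$. Then, for some $\ell\in\{0,\dots,\beta\}$, the set $\{z_0,\dots,z_{\ell-1}\}$ supports $z_\ell$ given $S$.*

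*Proof.* For every prefix $T$ of the sequence, $h$ shows that $F_0(S,T)=1$. The ranks of the $\beta+2$ prefixes therefore form a nonincreasing sequence in $\{0,\dots,\beta\}$. Two consecutive ranks are equal. ∎

The next lemma gives the exact constant.

**Lemma 3.** *Let $W=(w_i)_i$ have at most $N$ entries. Suppose some $h\in\mathcal H$ agrees with $S$ and maps $W$ into $Q$. For every integer $k\ge0$, the set $Z=\{i:s(S,W_{-i},w_i)\le k\}$ satisfies*
$$|Z|\le\beta(k+1)+\varepsilon N.$$

*Proof.* If $\beta=0$, the empty set supports every $w_i$ by Lemma 2. The vote is then $1=\gamma$ after any deletions, so $Z$ is empty.

Assume $\beta\ge1$ and $|Z|>\beta(k+1)$. For each $i\in Z$, choose an index set $E_i$ with
$$i\in E_i,\qquad|E_i|\le k+1,\qquad V(S,W\setminus E_i,w_i)<\gamma.$$
Let $A$ be the set of sequences $(i_0,\dots,i_\beta)\in Z^{\beta+1}$ such that $i_a\notin E_{i_\ell}$ whenever $a<\ell$.

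Choose the entries from last to first. Each choice after the first must avoid at most $\beta$ sets of size at most $k+1$. Therefore
$$|A|\ge|Z|\,\bigl(|Z|-\beta(k+1)\bigr)^\beta.$$

By Lemma 2, every sequence in $A$ has a position $\ell$ whose point is supported by the points before it. Write $i=i_\ell$. The prefix is a supporting $\ell$-tuple from $W\setminus E_i$, and the suffix has at most $N^{\beta-\ell}$ possible values. Summing over $i$ and $\ell$ gives
$$|A|\le\sum_{i\in Z}N^\beta\,V(S,W\setminus E_i,w_i)<|Z|\,(\varepsilon N)^\beta.$$
Comparing the two bounds proves the lemma. ∎

**Lemma 4.** *Let $n<N$, and let $D_n$ and $(x,y)$ be drawn from a realizable distribution. Put $s=s(D^c,D^p,x)$. For every integer $k\ge0$,*
$$\Pr[y\in C,\ s>0]\le\frac{(\beta+1)^2\varepsilon N}{n+1},\qquad\Pr[y\in Q,\ s\le k]\le\frac{\beta(k+1)+\varepsilon N}{n+1}.$$

*Proof.* Draw $n+1$ samples, condition on them, and choose the test sample uniformly among them. Let $U$ and $W$ be their clean and exposed parts. The second inequality is Lemma 3 with $S=U$.

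For the first, apply Lemma 1 to each tuple in the vote:
$$\sum_{i\in U}V(U_{-i},W,x_i)\le\sum_{\ell=0}^\beta\frac{|W|^\ell}{N^\ell}\,(\beta+1)\delta N\le(\beta+1)^2\delta N.$$
The margin is positive exactly when the vote is at least $\gamma$. This holds for at most $(\beta+1)^2\delta N/\gamma=(\beta+1)^2\varepsilon N$ indices. ∎

### A.2 The upper bound

**The certificate is valid.** The vote is monotone in $W$, which gives
$$s(S,W,x)\le s(S,W+w,x)\le s(S,W,x)+1.$$
For the first inequality, restrict a deletion set for $W+w$ to $W$. For the second, add $w$ to a deletion set for $W$.

An attack therefore raises the margin by at most $\rho_+$ and lowers it by at most $\rho_-$. A margin of $0$ stays at most $\rho_+$, and a margin above $\rho_++\rho_-$ stays above $\rho_+$. The attack does not affect $\phi_2$. This proves step 4 of Algorithm 1.

**The certified error is small.** The sets $\{(x,y):y\in C,\ h(x)\ne y\}$ have finite VC dimension, and the set belonging to $\phi_2$ contains no training sample. The $\epsilon$-net theorem (Blumer et al. 1989) gives
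$$\Pr[y\in C,\ \phi_2(x)\ne y]=O(\log n/n).\tag{1}$$
Apply Lemma 4 with $N=n+1$ and $k=\kappa_j\rho$. The certified error of Algorithm 1 is at most
$$\frac{\beta(\kappa_j\rho+1)}{n+1}+\bigl(1+(\beta+1)^2\bigr)\varepsilon+O(\log n/n)\le\frac{\kappa_j\beta\rho}{n}+O(n^{-\alpha}).$$

For the fallback, let $q=\Pr[y=0]$. Hoeffding's inequality and (1) bound its error by
$$\min\{q,1-q\}+|1-2q|\,e^{-n(1-2q)^2/2}+O(\log n/n)\le\tfrac12+O(n^{-1/2}).$$

### A.3 The lower bound

We may assume $\beta\ge1$. Put
$$w=\min\left\{\frac{\kappa_j\rho}{n}-n^{-1/3},\ \frac1{2\beta}\right\}.$$
If $w\le0$, the claimed lower bound is trivial, so assume $w>0$.

Take a $(\beta,\tau)$-grid with $\tau=n^2+1$. For $\sigma\in[\tau]^\beta$, let $\mathcal D_\sigma$ give mass $w$ to each selected sample $(x_{i,\sigma(i)},0)$. Spread the remaining mass uniformly over the unselected samples, with their clean labels. This distribution is realized by $h_\sigma$.

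Fix any defense. Let $e(\sigma,a)$ be its error probability at the grid point $a$ under the best attack, averaged over $D\sim\mathcal D_\sigma^n$.

Let $\sigma$ and $\sigma'$ differ only in row $i$, where they select $a$ and $a'$ respectively. Draw $D\sim\mathcal D_\sigma^n$. Form $\widetilde D$ by replacing each $(a,0)$ with $(a',0)$, and each clean sample at $a'$ with the clean sample at $a$. Then $\widetilde D\sim\mathcal D_{\sigma'}^n$.

Except with probability $\zeta=1/n+e^{-2n^{1/3}}$, the dataset $D$ contains no sample at $a'$ and has $M\le\kappa_j\rho$ copies of $(a,0)$. On this event, the two datasets differ only in these $M$ samples, and they have a common poisoned version:

- For $j=1$, insert the missing $M$ copies into each dataset.
- For $j=2$, delete the $M$ differing copies from each dataset.
- For $j\ge3$, move $\lceil M/2\rceil$ copies from $a$ to $a'$ in $D$, and move $\lfloor M/2\rfloor$ copies from $a'$ to $a$ in $\widetilde D$.

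The correct label of $a$ is $0$ under $\sigma$ and is clean under $\sigma'$. On the common dataset, the two error probabilities sum to at least one. Hence
$$e(\sigma,a)+e(\sigma',a)\ge1-\zeta.$$

Average over uniform $\sigma$, $i$ and $\sigma'(i)\ne\sigma(i)$. This gives $e_0+e_1\ge1-\zeta$, where $e_0$ and $e_1$ are the mean errors at selected and unselected points. Since $\beta w\le1/2$, the error averaged over $\sigma$ is
$$\beta w\,e_0+(1-\beta w)\,e_1\ge\beta w(1-\zeta)\ge\min\left\{\frac{\kappa_j\beta\rho}n,\frac12\right\}-O(n^{-1/3}).$$
Some $\sigma$ attains at least this average. As $\alpha\le1/3$, Theorem 1 follows. ∎

## B Proofs of the extensions

The next lemma is a binomial form of the averaging argument of Gao et al. (2021) and Hanneke et al. (2022).

**Lemma 5.** *Let $\rho\ge1$, and train a base classifier on a binomial selection of rate $p=1/(4\rho)$.*

1. *A label with vote probability above $3/4$ keeps a strict majority after at most $\rho$ insertions and $\rho$ deletions.*
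2. *Suppose the base classifier makes at most $k$ leave-one-out mistakes on every sublist of $W$. Let $q_i$ be its error probability at entry $i$ when trained on a selection from $W_{-i}$. Then at most $16k\rho$ indices have $q_i\ge1/4$.*

*Proof.* For part 1, pair inserted with deleted samples as far as possible, and give paired samples the same coin. The selections before and after the attack agree unless one of at most $\rho$ coins succeeds. That has probability at most $\rho p=1/4$.

For part 2, the expected number of leave-one-out mistakes in a selection from $W$ is $p\sum_iq_i\le k$. Apply Markov's inequality. ∎

### Proof of Corollary 1

Certify when the top vote exceeds $3/4$, and condition on $U$ and $W$ as in Lemma 4.

By Lemma 2, among any $\beta+1$ entries of $W$, one is supported by a subset of the others. So the base classifier makes at most $\beta$ leave-one-out mistakes on any sublist of $W$. By Lemma 5, exposed test samples contribute at most $16\beta\rho/(n+1)$ to the certified error.

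For $i\in U$, let $q'_i$ be the probability that some selected set of size at most $\beta$ supports $x_i$ given $U_{-i}$. A union bound and Lemma 1 give
$$\sum_{i\in U}q'_i\le(\beta+1)\delta N\sum_{\ell=0}^\beta(pN)^\ell=o(N),$$
because $pN$ is bounded. Thus only $o(N)$ indices have $q'_i\ge1/4$. Together with (1), clean test samples contribute $o(1)$. ∎

### Proof of Corollary 2

Theorem 1 gives the lower bound and the case $\nu=0$. Otherwise put $m=\lfloor\nu^{-1/2}\rfloor$, which we may assume is large. Fix $h\in\mathcal H$ with error at most $\nu$.

Up to $2m$ independent samples all agree with $h$, except with probability $O(\sqrt\nu)$. Conditioned on agreement, they are independent samples from a realizable distribution. For $n\le m$, Theorem 1 therefore proves the claim.

For $n>m$, keep each received sample with probability $m/n$, using private coins. For the analysis, give coins to the deleted samples too. Let $D^*$ be the kept part of the original dataset. Its law does not depend on the attack, and given its size it is an independent sample. By Chebyshev's inequality, its size is within $m^{2/3}$ of $m$, except with probability at most $m^{-1/3}$.

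If $\kappa_j\beta\rho/n\ge1/2$, use the fallback with $\phi_2$ trained on the kept clean samples. The comparison of $|D^c|$ with $n/2$ does not use realizability, so the error is at most $1/2+O(m^{-1/3}+\sqrt\nu)$.

Otherwise, run Algorithm 1 on the kept samples, with $N=2m$ and budgets
$$\rho'_\pm=\lceil m\rho_\pm/n+m^{2/3}\rceil.$$
If $\beta=0$, the algorithm ignores the exposed samples, so the attack has no effect. If $\beta\ge1$, then $\rho\le n$. For each fixed attack, Chebyshev's inequality shows that the kept insertions and deletions fit these budgets, except with probability at most $2m^{-1/3}$.

Outside this event, the prediction is correct whenever it is correct and certified on $D^*$. Lemma 4, with $k=\rho'_++\rho'_-$, and (1) now bound the total error by
$$\frac{\kappa_j\beta\rho}{n}+O(m^{-\alpha}+\sqrt\nu)=\frac{\kappa_j\beta\rho}{n}+O(\nu^{\alpha/2}).\qquad∎$$

### Proof of Theorem 2

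**Upper bound.** Pabbaraju (2026) proved that one-inclusion density is at most the DS dimension. As shown there, the one-inclusion predictor for a finite family of patterns of DS dimension at most $d$ then makes at most $d$ leave-one-out mistakes on each pattern. Apply this to the $Q$-valued patterns of $\mathcal H$ on the training and test inputs. We obtain a base classifier that satisfies part 2 of Lemma 5 with $k=d_Q$.

Run Algorithm 1, replacing the prediction $0$ by the binomial vote of this classifier on $D^p$. In that branch, certify only if the top vote also exceeds $3/4$. Lemma 4, Lemma 5 and (1) bound the certified error by $(\kappa_j\beta+16d_Q)\eta+o(1)$.

**Lower bound from $\beta$.** Let $\beta\ge1$. In a large grid, color each $\sigma$ by the vector $(h_\sigma(x_{i,\sigma(i)}))_i\in Q^\beta$. Some color has density at least $|Q|^{-\beta}$. Erdős's theorem, or the pigeonhole principle when $\beta=1$, gives arbitrarily large subgrids of one color.

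In such a subgrid each row has a fixed exposed label. Section A.3 applies with that label in place of $0$, and gives
$$\liminf R_j\ge\min\{\kappa_j\beta\eta,1/2\}\ge\tfrac12\min\{\beta\eta,1\}.$$

**Lower bound from $d_Q$.** Let $d=d_Q\ge2$, witnessed by points $v_1,\dots,v_d$ and a family $F$. Keep only the patterns with one fixed, attained label at $v_d$. Each still has a neighbor in every coordinate $i<d$.

Choose $0<w<\min\{\eta,1/(d-1)\}$. Give mass $w$ to each $v_i$ with $i<d$, and the remaining mass to $v_d$. Label the points by a uniformly random retained pattern, and define $e(f,v_i)$ as in Section A.3.

Suppose $f$ and $f'$ differ only at $v_i$, and draw their datasets with the same inputs. With probability $1-o(1)$, the datasets differ in at most $\rho$ labels, all in $Q$. They then have a common poisoned version in every model, by the three constructions of Section A.3. Thus
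$$e(f,v_i)+e(f',v_i)\ge1-o(1).$$

The patterns that agree outside coordinate $i$ form groups of size at least two. So the mean error at $v_i$ is at least $1/2-o(1)$, and the total error is at least $(d-1)w/2-o(1)$. Letting $w$ increase to its upper limit gives $\liminf R_j\ge\frac12\min\{(d_Q-1)\eta,1\}$. ∎
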